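\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LX}{\mathcal{L}(\mathcal{X})}
\newcommand{\var}{\mathrm{var}}

\begin{document}

\title{A short proof of the Lee--Whiteley theorem on\\ variance estimation in the particle filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee and Whiteley showed that one run of a particle filter yields an unbiased
estimator of the variance of its unnormalized approximations, together with
consistent estimators of asymptotic variances. We give a short, self-contained
proof of their theorem under its original hypotheses, including time-varying
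particle numbers. The estimator is written exactly as a plug-in version of the
asymptotic variance formula plus one centred $U$-statistic for each time step,
and an elementary variance bound shows that these $U$-statistics are negligible.
No ancestral lineages are traced and no coalescence patterns are enumerated.
\end{abstract}

\section{Introduction}

The accuracy of a particle filter is described by central limit theorems
\citep{DG99,Chopin04,DM04} and by exact second moment formulae \citep{CDG11}, but
the variances in these results can rarely be evaluated. \citet{CL13} discovered
that an asymptotic variance can be estimated consistently from a single run, by
grouping the particles according to their ancestors at time $0$. \citet{LW18}
introduced a related estimator which also has an exact lack-of-bias property. They
proved their main theorem by attaching a random measure to each of the $2^{n+1}$
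patterns in which two lineages can meet at times $0,\ldots,n$, and showing that all
these measures are unbiased and converge in mean square. The argument uses
auxiliary tracing variables and a doubly conditional particle filter. Measures
indexed by such patterns remain the basis of the analyses of adaptive algorithms by
\citet{DG21} and of backward sampling by \citet{JLP24}, and of the recent martingale
treatment by \citet{CHR26}.

Our aim is to prove the theorem of Lee and Whiteley without these measures. Of a
pair of particles we ask only whether they have the same ancestor at time $0$. We
obtain lack of bias by conditioning one step at a time, an argument which is already
known \citep{DG21,JLP24,CHR26}. The contribution is the proof of consistency. The
same conditioning shows that two particles share an ancestor with probability of
order $1/N$, and the inequality $\sum_a w_a^3\leq(\sum_a w_a^2)^{3/2}$ turns this
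into all the control of fluctuations that is needed. The closest precedent is the
induction of \citet{CL13}, with which we compare in Section~\ref{sec:final}. No
result from the theory of particle filters is assumed: the law of large numbers and
the formula for the asymptotic variance come out of the proof.

\section{Particle filters}

\subsection{Notation and conventions}

Let $\LX$ be the set of bounded measurable real functions on a measurable space
$(\mathsf{X},\mathcal{X})$, with supremum norm $\|\cdot\|$. For a measure $\mu$ and
a kernel $K$, put $\mu(\varphi)=\int\varphi\,{\rm d}\mu$,
$K\varphi(x)=\int K(x,{\rm d}y)\varphi(y)$ and $(\mu K)(\varphi)=\mu(K\varphi)$. We
write $[m]=\{1,\ldots,m\}$ and use $\I$ for indicators. Sums over pairs are over
ordered pairs, and empty products equal $1$. Limits are as $N\to\infty$ with the time
horizon fixed. The letter $C$ stands for a finite, non-random constant which may
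change from line to line and does not depend on $N$.

\subsection{Feynman--Kac models}

Fix $n\geq0$, a probability measure $M_0$, Markov kernels $M_1,\ldots,M_n$ and
strictly positive functions $G_0,\ldots,G_n\in\LX$. Set
\[
Q_p(x,{\rm d}y)=G_{p-1}(x)M_p(x,{\rm d}y),\qquad
\gamma_0=M_0,\qquad\gamma_p=\gamma_{p-1}Q_p,\qquad p\in[n],
\]
and $\eta_p=\gamma_p/\gamma_p(1)$. With $Q_{p,n}=Q_{p+1}\cdots Q_n$ and $Q_{n,n}$
the identity, we have $\gamma_n=\gamma_pQ_{p,n}$.

\subsection{Particle approximations}

Given $c_0,\ldots,c_n>0$, the number of particles at time $p$ is
$N_p=\lceil c_pN\rceil$. As in \citet{LW18}, $N$ is any positive integer for which
every $N_p\geq2$, and the index $E_p^i$ of the time $0$ ancestor of the particle
$\zeta_p^i$ is called its Eve index.

\begin{algo}\label{alg:pf}Particle filter with Eve indices.
\begin{enumerate}
\item Draw $\zeta_0^1,\ldots,\zeta_0^{N_0}$ independently from $M_0$, and put $E_0^i=i$.
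\item For $p=1,\ldots,n$, and independently over $i\in[N_p]$ given the past:
\begin{enumerate}
\item choose a parent $k\in[N_{p-1}]$ with probability proportional to $G_{p-1}(\zeta_{p-1}^k)$;
\item draw $\zeta_p^i$ from $M_p(\zeta_{p-1}^k,\cdot)$, and put $E_p^i=E_{p-1}^k$.
\end{enumerate}
\end{enumerate}
\end{algo}

The measures $\eta_p$ and $\gamma_p$ are approximated by
\[
\eta_p^N=\frac{1}{N_p}\sum_{i\in[N_p]}\delta_{\zeta_p^i},\qquad
\gamma_p^N=\Bigg\{\prod_{q=0}^{p-1}\eta_q^N(G_q)\Bigg\}\eta_p^N.
\]
Let $\F_p$ be the $\sigma$-algebra generated by the algorithm up to time $p$. Two
features of the construction will be used repeatedly: $\gamma_p^N(1)$ is
$\F_{p-1}$-measurable with $0<\gamma_p^N(1)\leq C$, and the pairs
$(\zeta_p^i,E_p^i)$, $i\in[N_p]$, are independent and identically distributed given
$\F_{p-1}$.

\subsection{The variance estimator}

With $\kappa_p=\prod_{q=0}^pN_q/(N_q-1)$, the estimator of Lee and Whiteley is
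\begin{equation}\label{eq:V}
V_n^N(\varphi)=\eta_n^N(\varphi)^2-\frac{\kappa_n}{N_n^2}
\sum_{i,j:E_n^i\neq E_n^j}\varphi(\zeta_n^i)\varphi(\zeta_n^j).
\end{equation}
We also define
\begin{equation}\label{eq:sigma}
\sigma_n^2(\varphi)=\frac{1}{\gamma_n(1)^2}\sum_{p=0}^n\frac{1}{c_p}
\left\{\gamma_p(1)\gamma_p(\varphi_p^2)-\gamma_n(\varphi)^2\right\},
\qquad\varphi_p=Q_{p,n}\varphi.
\end{equation}

\begin{theorem}[\citealp{LW18}]\label{thm:main}Let $\varphi\in\LX$. Then
\begin{enumerate}
\item $\E\{\gamma_n^N(1)^2V_n^N(\varphi)\}=\var\{\gamma_n^N(\varphi)\}$ for every $N$;
\item $N\var\{\gamma_n^N(\varphi)/\gamma_n(1)\}\to\sigma_n^2(\varphi)$, and
$NV_n^N(\varphi)\to\sigma_n^2(\varphi)$ in probability;
\item $NV_n^N(\varphi-\eta_n^N(\varphi))\to\sigma_n^2(\varphi-\eta_n(\varphi))$ in probability.
\end{enumerate}
\end{theorem}

This is Theorem~1 in the arXiv version of their paper. There $\sigma_n^2$ is
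introduced through the first limit in part~2; we have made that limit part of the
statement so that nothing is taken on trust. The proof is in the appendix, and uses
the three lemmas of the next two sections.

\section{Moment properties of the families}

\subsection{Families and pairs}

Particles with the same Eve index form a family. The contributions to
$\gamma_p^N(\varphi)$ of particle $i\in[N_p]$ and of family $a\in[N_0]$ are
\[
Y_p^i(\varphi)=\frac{\gamma_p^N(1)}{N_p}\varphi(\zeta_p^i),\qquad
\Gamma_p^a(\varphi)=\sum_{i:E_p^i=a}Y_p^i(\varphi).
\]
We split $\gamma_p^N(\varphi)^2=S_p(\varphi)+D_p(\varphi)$ into products from the
same family and from different families,
\[
S_p(\varphi)=\sum_a\Gamma_p^a(\varphi)^2,\qquad
D_p(\varphi)=\sum_{a\neq b}\Gamma_p^a(\varphi)\Gamma_p^b(\varphi),
\]
so that (\ref{eq:V}) becomes
\begin{equation}\label{eq:VSD}
\gamma_n^N(1)^2V_n^N(\varphi)=\gamma_n^N(\varphi)^2-\kappa_nD_n(\varphi)
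=\kappa_nS_n(\varphi)-(\kappa_n-1)\gamma_n^N(\varphi)^2.
\end{equation}
Separating the terms of $S_p(\varphi)$ in which a particle is paired with itself gives
\begin{equation}\label{eq:SU}
S_p(\varphi)=\frac{\gamma_p^N(1)\gamma_p^N(\varphi^2)}{N_p}+U_p(\varphi),\qquad
U_p(\varphi)=\sum_{i\neq j}Y_p^i(\varphi)Y_p^j(\varphi)\I(E_p^i=E_p^j).
\end{equation}
At time $0$ each family has one member, so $U_0(\varphi)=0$.

\subsection{Conditional means}

Two distinct particles choose their parents independently, and a proportion
$1-1/N_p$ of all pairs consists of distinct particles. This accounts for the factor
in the next lemma, and hence for $\kappa_n$ in (\ref{eq:V}).

\begin{lemma}\label{lem:means}For $p\in[n]$ and $\varphi\in\LX$,
\begin{enumerate}
\item $\E\{\gamma_p^N(\varphi)\mid\F_{p-1}\}=\gamma_{p-1}^N(Q_p\varphi)$;
\item $\E\{D_p(\varphi)\mid\F_{p-1}\}=(1-1/N_p)D_{p-1}(Q_p\varphi)$;
\item $\E\{U_p(\varphi)\mid\F_{p-1}\}=(1-1/N_p)S_{p-1}(Q_p\varphi)$.
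\end{enumerate}
\end{lemma}

\subsection{Fluctuations}

Given $\F_{p-1}$, the variable $U_p(\varphi)$ is a $U$-statistic of order two. The
only estimate we need says that it lies within $o(1/N)$ of its conditional mean.

\begin{lemma}\label{lem:fluct}For $p\in[n]$ and $\varphi\in\LX$, the variable
$R_p(\varphi)=U_p(\varphi)-\E\{U_p(\varphi)\mid\F_{p-1}\}$ satisfies
$\E|R_p(\varphi)|\leq CN^{-5/4}$.
\end{lemma}

Both lemmas are proved in the appendix. For the second we count overlapping pairs,
as in the variance formula of \citet{Hoeffding48}.

\section{A decomposition of the estimator}

Equation (\ref{eq:SU}) and part~3 of Lemma~\ref{lem:means} form a recursion for
$S_p$. Solving it, which is done in the appendix, gives an exact counterpart of
(\ref{eq:sigma}).

\begin{lemma}\label{lem:decomp}For $\varphi\in\LX$, with $\varphi_p=Q_{p,n}\varphi$,
\begin{equation}\label{eq:decomp}
N\gamma_n^N(1)^2V_n^N(\varphi)=P_n^N(\varphi)+N\sum_{p=1}^n\kappa_pR_p(\varphi_p),
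\end{equation}
where
\[
P_n^N(\varphi)=\sum_{p=0}^n\frac{N\kappa_p}{N_p}
\left\{\gamma_p^N(1)\gamma_p^N(\varphi_p^2)-\gamma_n^N(\varphi)^2\right\}.
\]
\end{lemma}

Since $N\kappa_p/N_p\to1/c_p$, the term $P_n^N(\varphi)$ is essentially the sum in
(\ref{eq:sigma}) with each $\gamma_p$ replaced by $\gamma_p^N$. It is the estimator
one would use if the functions $\varphi_p$ were known. Lemmas~\ref{lem:fluct}
and~\ref{lem:decomp} say that the Eve indices reproduce it without that knowledge,
up to an error which has mean zero and vanishes in the limit.

\section{Discussion}

\subsection{Rate of convergence}

Theorem~\ref{thm:main} asserts no rate, but proofs through coalescence patterns give
an error of order $N^{-1/2}$; see, for example, \citet{DG21}. This rate is not lost
in the present approach. Using the third moment of the binomial distribution in the
proof of Lemma~\ref{lem:fluct} yields the following complement, which is proved in
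the appendix and is not needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:rate}For $\varphi\in\LX$,
$\E[\{N\gamma_n^N(1)^2V_n^N(\varphi)-\gamma_n(1)^2\sigma_n^2(\varphi)\}^2]\leq C/N$.
\end{proposition}

\subsection{Final remarks}\label{sec:final}

Part~1 of Lemma~\ref{lem:means} is classical \citep{DM04}. Part~2 is the case without
coalescence of the martingale property used by \citet{DG21} and developed by
\citet{CHR26}. \citet[Proposition~4.3 of the arXiv version]{JLP24} prove its
analogue for backward sampling, and point out that their argument also replaces the
doubly conditional particle filter in the proof of lack of bias. In those works the
convergence results concern a measure for each coalescence pattern. Here all the
patterns with a coalescence stay together in the sum of squares $S_p$, which obeys a
closed recursion and also bounds the fluctuations at the next step.

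The idea of following a sum of squared family totals through time, separating its
diagonal and bounding conditional variances, is due to \citet[Section~3]{CL13}. They
work with a constant number of particles and a martingale for each family, and treat
resampling and mutation as separate steps. This calls for laws of large numbers, a
bound on the largest family and moment calculations for the dependent multinomial
offspring counts. Taking the two steps together, and summing over children rather
than parents, leaves one $U$-statistic of conditionally independent variables per
time step, and Lemma~\ref{lem:fluct} takes the place of those estimates.

The longer arguments have uses beyond Theorem~\ref{thm:main}. Chan and Lai allow
unbounded functions and other resampling schemes, and the measures of Lee and
Whiteley provide estimators of the individual summands in (\ref{eq:sigma}). We have
not addressed those results.

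\appendix
\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For part~1, note that $Q_p\varphi_p=\varphi_{p-1}$ and
$\kappa_p(1-1/N_p)=\kappa_{p-1}$. Iterating parts~1 and~2 of Lemma~\ref{lem:means},
and using the independence of the particles at time $0$, we get
\[
\E\{\gamma_n^N(\varphi)\}=M_0(\varphi_0)=\gamma_n(\varphi),\qquad
\E\{\kappa_nD_n(\varphi)\}=\E\{\kappa_0D_0(\varphi_0)\}=M_0(\varphi_0)^2=\gamma_n(\varphi)^2.
\]
Now take expectations in the first equality of (\ref{eq:VSD}).

For part~2, each $R_p(\varphi_p)$ has mean zero, so part~1 and (\ref{eq:decomp}) give
\begin{equation}\label{eq:var}
N\var\{\gamma_n^N(\varphi)\}=\E\{P_n^N(\varphi)\}.
\end{equation}
As $|P_n^N(\varphi)|\leq C$, the unbiased estimator $\gamma_n^N(\varphi)$ has variance
at most $C/N$. The horizon and the test function were arbitrary, so
\begin{equation}\label{eq:lln}
\E[\{\gamma_p^N(\psi)-\gamma_p(\psi)\}^2]\leq C/N,\qquad0\leq p\leq n,\quad\psi\in\LX.
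\end{equation}
Hence $P_n^N(\varphi)\to\gamma_n(1)^2\sigma_n^2(\varphi)$ in probability, and bounded
convergence in (\ref{eq:var}) gives the first limit. By Lemma~\ref{lem:fluct}, the
last term of (\ref{eq:decomp}) has mean absolute value at most $CN^{-1/4}$. Dividing
(\ref{eq:decomp}) by $\gamma_n^N(1)^2$, which tends to $\gamma_n(1)^2>0$ in
probability, gives the second limit.

For part~3, write $\varphi-\eta_n^N(\varphi)=f-\epsilon$, where
$f=\varphi-\eta_n(\varphi)$ and $\epsilon=\gamma_n^N(f)/\gamma_n^N(1)$. By
(\ref{eq:lln}), $\epsilon\to0$ in probability. For each realization of the algorithm
$V_n^N$ is a quadratic form, so
\[
NV_n^N(f-\epsilon)=(1-\epsilon)NV_n^N(f)+\epsilon NV_n^N(f-1)-\epsilon(1-\epsilon)NV_n^N(1).
\]
By part~2, applied to $f$, $f-1$ and $1$, this tends to $\sigma_n^2(f)$ in probability.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:means}]
Sum over the possible parents of particle $i$, and use
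$\gamma_p^N(1)=\gamma_{p-1}^N(1)\eta_{p-1}^N(G_{p-1})$, to obtain
\begin{equation}\label{eq:one}
\E\{Y_p^i(\varphi)\I(E_p^i=a)\mid\F_{p-1}\}
=\frac{\gamma_p^N(1)}{N_p}\sum_{k:E_{p-1}^k=a}
\frac{Q_p\varphi(\zeta_{p-1}^k)}{N_{p-1}\eta_{p-1}^N(G_{p-1})}
=\frac{\Gamma_{p-1}^a(Q_p\varphi)}{N_p}.
\end{equation}
Summing over $i$ and $a$ proves part~1. For $i\neq j$, conditional independence gives
\[
\E\{Y_p^i(\varphi)Y_p^j(\varphi)\I(E_p^i=a,E_p^j=b)\mid\F_{p-1}\}
=N_p^{-2}\,\Gamma_{p-1}^a(Q_p\varphi)\Gamma_{p-1}^b(Q_p\varphi).
\]
Sum this over the $N_p(N_p-1)$ pairs $i\neq j$. A further sum over $a\neq b$ proves
part~2, because particles in different families are distinct, and a sum over $a=b$
proves part~3.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fluct}]
For any $\psi\in\LX$, equation (\ref{eq:SU}) and part~3 of Lemma~\ref{lem:means} give
$S_0(\psi)\leq C/N$ and $\E\{S_q(\psi)\}\leq C/N+\E\{S_{q-1}(Q_q\psi)\}$ for
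$q\in[n]$. By induction, $\E\{S_q(\psi)\}\leq C/N$. In particular,
$T=S_{p-1}(G_{p-1})$ satisfies $\E(T)\leq C/N$.

Condition on $\F_{p-1}$. Put $Z=\gamma_p^N(1)$, and let $w_a$ be the conditional
probability that $E_p^1=a$. Taking $\varphi=1$ in (\ref{eq:one}) shows that
$Zw_a=\Gamma_{p-1}^a(G_{p-1})$. Therefore
\begin{equation}\label{eq:w}
\sum_a(Zw_a)^2=T,\qquad\sum_a(Zw_a)^3\leq T\max_a(Zw_a)\leq T^{3/2}.
\end{equation}
Write $U_p(\varphi)=\sum_{i\neq j}H_{ij}$ as in (\ref{eq:SU}), so that
$|H_{ij}|\leq\|\varphi\|^2Z^2N_p^{-2}\I(E_p^i=E_p^j)$. The conditional covariance of
$H_{ij}$ and $H_{kl}$ is zero if $\{i,j\}$ and $\{k,l\}$ are disjoint. Otherwise it
is at most $\E(H_{ij}H_{kl}\mid\F_{p-1})$, since the two conditional means are equal,
and $H_{ij}H_{kl}$ vanishes unless all the particles involved belong to one family.
At most $2N_p^2$ of the quadruples $(i,j,k,l)$ involve exactly two particles, and for
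these that event has probability $\sum_aw_a^2$. At most $4N_p^3$ involve exactly
three, and for these it has probability $\sum_aw_a^3$. Thus
\begin{equation}\label{eq:condvar}
\E\{R_p(\varphi)^2\mid\F_{p-1}\}\leq\|\varphi\|^4Z^4
\Bigg(\frac{2}{N_p^2}\sum_aw_a^2+\frac{4}{N_p}\sum_aw_a^3\Bigg)
\leq C\Bigg(\frac{T}{N^2}+\frac{T^{3/2}}{N}\Bigg),
\end{equation}
by (\ref{eq:w}) and $Z\leq C$. Taking square roots gives
$\E\{|R_p(\varphi)|\mid\F_{p-1}\}\leq C(N^{-1}T^{1/2}+N^{-1/2}T^{3/4})$. Both powers
of $T$ are concave, so Jensen's inequality and $\E(T)\leq C/N$ yield
$\E|R_p(\varphi)|\leq C(N^{-3/2}+N^{-5/4})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
By (\ref{eq:SU}), part~3 of Lemma~\ref{lem:means} and $\kappa_p(1-1/N_p)=\kappa_{p-1}$,
\[
\kappa_pS_p(\varphi_p)=\frac{\kappa_p}{N_p}\gamma_p^N(1)\gamma_p^N(\varphi_p^2)
+\kappa_{p-1}S_{p-1}(\varphi_{p-1})+\kappa_pR_p(\varphi_p),\qquad p\in[n],
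\]
and for $p=0$ the same holds with only the first term on the right. Also
$\kappa_p=\kappa_p/N_p+\kappa_{p-1}$, with $\kappa_{-1}=1$. Both recursions telescope:
\[
\kappa_nS_n(\varphi)=\sum_{p=0}^n\frac{\kappa_p}{N_p}\gamma_p^N(1)\gamma_p^N(\varphi_p^2)
+\sum_{p=1}^n\kappa_pR_p(\varphi_p),\qquad
\kappa_n-1=\sum_{p=0}^n\frac{\kappa_p}{N_p}.
\]
Substitute these into the last expression in (\ref{eq:VSD}) and multiply by $N$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
We keep the notation of the proof of Lemma~\ref{lem:fluct}. Given $\F_{p-1}$, the
size $B$ of family $a$ at time $p$ is binomial with mean $\lambda=N_pw_a$, so its
third moment is at most $\lambda^3+3\lambda^2+\lambda\leq4(\lambda^3+1)$. Since
$\Gamma_p^a(1)=ZB/N_p$ and $Zw_a\leq\|G_{p-1}\|\Gamma_{p-1}^a(1)$,
\[
\E\{\Gamma_p^a(1)^3\mid\F_{p-1}\}\leq C\{\Gamma_{p-1}^a(1)^3+N^{-3}\}.
\]
Starting from $\Gamma_0^a(1)=1/N_0$, induction gives
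$\E\{\Gamma_p^a(1)^3\}\leq CN^{-3}$ uniformly in $a$, and hence
$\E\{\sum_a(Zw_a)^3\}\leq CN^{-2}$. Together with $\E(T)\leq C/N$, the first
inequality in (\ref{eq:condvar}) now gives $\E\{R_p(\varphi_p)^2\}\leq CN^{-3}$. The
last term of (\ref{eq:decomp}) therefore has second moment at most $C/N$. So does
$P_n^N(\varphi)-\gamma_n(1)^2\sigma_n^2(\varphi)$, by (\ref{eq:lln}), the boundedness
of each factor in $P_n^N(\varphi)$, and $|N\kappa_p/N_p-1/c_p|\leq C/N$.
\end{proof}

\begin{thebibliography}{10}

\bibitem[C\'erou et~al.(2011)]{CDG11}
F.~C\'erou, P.~Del~Moral, and A.~Guyader.
A nonasymptotic theorem for unnormalized Feynman--Kac particle models.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 47:629--649, 2011.

\bibitem[C\'erou et~al.(2026)]{CHR26}
F.~C\'erou, P.~H\'eas, and M.~Rousset.
Extended variance estimation in sequential Monte Carlo.
arXiv:2612.13796, 2026.

\bibitem[Chan and Lai(2013)]{CL13}
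H.~P. Chan and T.~L. Lai.
A general theory of particle filters in hidden Markov models and some applications.
\emph{Ann. Statist.}, 41:2877--2904, 2013.

\bibitem[Chopin(2004)]{Chopin04}
N.~Chopin.
Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference.
\emph{Ann. Statist.}, 32:2385--2411, 2004.

\bibitem[Del~Moral(2004)]{DM04}
P.~Del~Moral.
\emph{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems with Applications}.
Springer, New York, 2004.

\bibitem[Del~Moral and Guionnet(1999)]{DG99}
P.~Del~Moral and A.~Guionnet.
Central limit theorem for nonlinear filtering and interacting particle systems.
\emph{Ann. Appl. Probab.}, 9:275--297, 1999.

\bibitem[Du and Guyader(2021)]{DG21}
Q.~Du and A.~Guyader.
Variance estimation in adaptive sequential Monte Carlo.
\emph{Ann. Appl. Probab.}, 31:1021--1060, 2021. arXiv:1909.13602.

\bibitem[Hoeffding(1948)]{Hoeffding48}
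W.~Hoeffding.
A class of statistics with asymptotically normal distribution.
\emph{Ann. Math. Statist.}, 19:293--325, 1948.

\bibitem[Janati El~Idrissi et~al.(2024)]{JLP24}
Y.~Janati El~Idrissi, S.~Le~Corff, and Y.~Petetin.
Variance estimation for sequential Monte Carlo algorithms: a backward sampling approach.
\emph{Bernoulli}, 30:911--935, 2024. arXiv:2204.01401.

\bibitem[Lee and Whiteley(2018)]{LW18}
A.~Lee and N.~Whiteley.
Variance estimation in the particle filter.
\emph{Biometrika}, 105:609--625, 2018. arXiv:1509.00394.

\end{thebibliography}

\end{document}
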